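# A Short Proof of Optimal Consistency for Greedy-based Value Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear and monotonic value decomposition (LVD and MVD) can settle on a poor joint action. Wan et al. (2022) proposed greedy-based value representation (GVR) and showed that, above explicit thresholds on exploration or replay, the optimal node is its only self-transition node (STN). In this paper we give a short proof of that guarantee. We write the training equations as one identity and evaluate it on two test functions. The first yields the original guarantee with the original thresholds, for any number of agents. The second replaces an approximation in the original argument by an inequality. The proof also shows that the greedy action moves directly to the replayed superior action. Two matrix games show that the remaining hypotheses cannot simply be dropped.

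## 1. Introduction

Value decomposition lets a team of agents train on a shared reward and act on individual utilities (Sunehag et al., 2017; Rashid et al., 2018). Its weakness is relative overgeneralization: a good individual action looks bad when it is averaged over the exploration of the other agents. The individual greedy actions may then miss the best joint action.

One remedy is to enlarge the class of joint Q value functions (Son et al., 2019). Another is to keep the class and bias the training (Rashid et al., 2020). GVR (Wan et al., 2022) is of the second kind. Its inferior target shaping (ITS) makes the optimal node an STN, and its superior experience replay (SER) removes the other STNs. The original proof occupies six appendices. It treats LVD, MVD, overlapping actions, sample weights and replay in separate calculations, and it approximates the learned value of the greedy action by its true value. Related work is discussed in Appendix A.

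We observe that a shaped target is constant except at two joint actions, and that replay only changes the weight of one of them. The normal equations therefore have two terms on their right-hand side, and the next greedy action can be read off without solving them.

This paper makes three contributions. (1) We prove the GVR guarantee, with all its thresholds, by one argument (Section 3.1 and Appendix B). (2) We show what holds when the approximation is removed. (3) We identify the destination of each transition, which excludes cycles as well as non-optimal STNs.

## 2. Preliminaries

### 2.1 Dec-POMDP and Value Decomposition

Consider a cooperative decentralized partially observable Markov decision process (Dec-POMDP) with $n\ge2$ agents, each having $m\ge2$ actions. As in Wan et al., we fix a state and the agents' histories, treat the utilities as tables, and take the true Q value $\mathcal Q(u)$ of each joint action $u=(u^1,\dots,u^n)$ as given.

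Under LVD the joint Q value function is *additive*: $Q(u)=\sum_a U^a(u^a)$. MVD is analyzed by Wan et al. (Appendix C.1) in the form $\sum_a\omega_aU^a(u^a)+V$, where $\omega_a>0$ and $V$ do not depend on the actions. Absorbing these constants into the utilities changes no greedy action, so we treat both cases together. Neither proof covers mixers that are nonlinear in the utilities.

Let $g$ be the current greedy action and let $0<\epsilon\le1$. Put

$$q=\frac{\epsilon}{m},\qquad p=1-\epsilon+q,\qquad \eta_1=q^{n-1},\qquad \eta_2=p^{n-1}.$$

Under the $\epsilon$-greedy distribution $\pi$, the agents act independently. Agent $a$ plays $g^a$ with probability $p$ and each other action with probability $q$. We write $\mathbb E$ for expectation under $\pi$.

### 2.2 Optimal Consistency and Self-transition Nodes

**Definition 1 (Optimal consistency).** The utilities are optimally consistent if their individual maximizers together form the maximizer of $\mathcal Q$.

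For additive $Q$, this says that $Q$ and $\mathcal Q$ have the same maximizer.

**Definition 2 (Node and STN).** Given a target $y$, a replayed action $v\ne g$ and a replay weight $w\ge0$, a *node at $g$* is an additive $Q$ minimizing

$$\mathbb E\big[(y-Q)^2\big]+qw\,\big(y(v)-Q(v)\big)^2. \tag{1}$$

The last term is absent if nothing is replayed. If $y$ is computed from $Q$, it is held fixed in the minimization. A node *transfers* to its maximizer. It is an *STN* if $g$ is its unique maximizer.

The stationarity conditions of (1) are the training equations of Wan et al. (Eq. 3 and Appendices F and G). The factor $q$ matches their normalization of the replay weight.

## 3. Investigation of the Joint Q Value Function for LVD & MVD

### 3.1 The Normal Equations

Differentiating (1) in the direction of any additive function $\phi$ gives

$$\mathbb E\big[(y-Q)\phi\big]+qw\,\big(y(v)-Q(v)\big)\phi(v)=0. \tag{2}$$

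For an agent $a$ and an action $x\neq g^a$, define the additive function

$$\phi_{a,x}(u)=\frac{\mathbf 1[u^a=x]}{q}-\frac{\mathbf 1[u^a=g^a]}{p}.$$

By independence, the other agents contribute equally to the two conditional means below. Hence

$$\mathbb E[Q\,\phi_{a,x}]=\mathbb E[Q\mid u^a=x]-\mathbb E[Q\mid u^a=g^a]=U^a(x)-U^a(g^a). \tag{3}$$

### 3.2 Expression of the Joint Q Value Function

Let $w=0$. Taking $\phi=\mathbf 1[u^a=x]$ in (2), for any action $x$, shows that $\mathbb E[Q\mid u^a]=\mathbb E[y\mid u^a]$. By independence, every additive $Q$ equals $\sum_a\mathbb E[Q\mid u^a]-(n-1)\mathbb E[Q]$. Therefore

$$Q(u)=\sum_a\mathbb E[y\mid u^a]-(n-1)\,\mathbb E[y]. \tag{4}$$

This formula is classical (see Appendix A). For $n=2$ and $y=\mathcal Q$, expanding the expectations gives Eq. 4 of Wan et al.

## 4. Optimal Consistency of Greedy-based Value Representation

### 4.1 Inferior Target Shaping

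Fix $\alpha,e>0$, where $e$ is the margin $e_{Q0}$ of Wan et al. Write $G=\mathcal Q(g)$ and assume, as they do, that $G>0$. An action $v$ is *superior* if $\mathcal Q(v)>(1+e)G$.

Their derivations (Appendices D, F and G) retain one superior action $v$, if there is any, and regard all actions other than $g$ and $v$ as inferior. We use the same model:

$$y(g)=G,\qquad y(v)=\mathcal Q(v),\qquad y(u)=b\ \text{ otherwise}. \tag{5}$$

We call the target *self-referential* if $b=(1-\alpha)Q(g)$. This is their Eq. 7 under their assumption that $Q(g)$ is positive. We call it *anchored* if $b=(1-\alpha)G$. To obtain their thresholds, Wan et al. substitute $G$ for $Q(g)$, which makes the two targets coincide.

### 4.2 Superior Experience Replay

All the thresholds come from one condition:

$$w>\frac{\alpha}{e}(\eta_2-\eta_1)-\eta_1. \tag{6}$$

Put $\eta=\pi(v)/q\ge\eta_1$, and let $\eta_s$ be the probability of the state. Each condition in the following table implies (6). For the middle row, use $w+\eta_1\ge W\eta_1$.

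| Mechanism | $w$ | Condition | In Wan et al. |
|---|---|---|---|
| Exploration alone | $0$ | $\eta_1/\eta_2>\alpha/(\alpha+e)$ | Eq. 9 |
| Sample weight $W\ge1$ on $v$ | $(W-1)\eta$ | $W>\alpha(\eta_2-\eta_1)/(e\eta_1)$ | Appendix F.1 |
| SER | $w_{ser}/\eta_s$ | $w_{ser}>\frac{\alpha}{e}(\eta_2-\eta_1)\eta_s-\eta_1\eta_s$ | Eq. 11 |

### 4.3 The Unique Self-transition Node

**Theorem 1.** *Let $Q$ be a node at $g$ with target (5).*

*(a) If there is no superior action, then $g$ is the unique maximizer of $Q$, for either target.*

*(b) If $v$ is superior, the target is anchored and (6) holds, then $v$ is the unique maximizer of $Q$.*

*(c) The conclusion of (b) holds for the self-referential target if (6) holds, $b<G$, and $w\ge(1-\alpha)(\eta_2-\eta_1)$.*

Parts (a) and (b) contain the guarantee of Wan et al., because a self-referential target with $Q(g)=G$ is anchored. Part (b) does not require $Q(g)=G$, and part (c) makes no approximation even in the target. The proof is in Appendix B.

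**Corollary 2 (Optimal consistency).** *Use the anchored target and assume (6). Suppose exploration is sufficient, meaning that a superior action is retained whenever one exists. Among greedy actions of positive true value, the STNs are exactly those with*

$$\max_u\mathcal Q(u)\le(1+e)\,\mathcal Q(g),$$

*and every sequence of transitions reaches one of them. In particular, if the optimal value exceeds $1+e$ times every other value, the optimal node is the unique STN and optimal consistency is attained.*

*Proof.* By (a) and (b), a node is an STN exactly when it has no superior action. Every other node transfers to an action of larger true value, and there are finitely many actions. ∎

By (a) and (c), the same description of the STNs holds for the self-referential target under the conditions of (c).

## 5. Verification in Matrix Games

Both examples have $n=2$ and $g=(1,1)$. They can be checked by hand by taking $\phi$ in (2) to be the indicator of a row or a column.

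**Condition (6) alone does not suffice for the self-referential target.** Let $m=2$, $\epsilon=2/3$, $\alpha=0.1$, $e=0.105$ and $w=0$. Then (6) holds. Take

$$\mathcal Q=\begin{pmatrix}94&1\\1&104\end{pmatrix},\qquad Q=\begin{pmatrix}90&89\\89&88\end{pmatrix},\qquad \pi=\frac19\begin{pmatrix}4&2\\2&1\end{pmatrix}.$$

The action $v=(2,2)$ is superior, and $b=0.9\,Q(g)=81$. The residual $y-Q$ has rows $(4,-8)$ and $(-8,16)$, so its $\pi$-weighted row and column sums vanish. Thus $Q$ is a non-optimal STN. The original threshold therefore depends on the approximation, and (c) needs an additional condition.

**Only one superior action can be retained.** Let $m=3$, $\epsilon=1$, $\alpha=1$ and $e=0.1$, so that $b=0$ for both targets. Suppose all four superior actions keep their true values in

$$y=\mathcal Q=\begin{pmatrix}3&33&30\\30&0&0\\30&0&0\end{pmatrix},$$

and the optimal action $v=(1,2)$ is replayed. The node is

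$$Q=\begin{pmatrix}29&19&18\\17&7&6\\17&7&6\end{pmatrix}+t\begin{pmatrix}2&5&2\\-1&2&-1\\-1&2&-1\end{pmatrix},\qquad t=\frac{14w}{3+5w}<2.8.$$

Its unique maximizer is $g$ for every $w\ge0$. So no replay weight extends the guarantee from model (5) to targets that retain every superior action. Wan et al. (Appendix H.1) note a related failure of their exploration threshold.

## 6. Conclusion

The GVR guarantee follows from the normal equations of one least-squares problem. Testing them on $\phi_{a,x}$ locates the next greedy action. Testing them on the fitted function shows that a greedy action which survives is not overestimated, and this fact replaces the original approximation. Like the original analysis, ours assumes exact true Q values and a single retained superior action. It does not address the learned critics or neural network training.

## Appendix A. Related Work

### A.1 Least Squares and Linear Value Decomposition

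Formula (4) is the first-order projection of Hoeffding (1948) and Hájek (1968). Wang et al. (2021) derived it for LVD using the Moore–Penrose inverse. It requires a product distribution, which replay destroys, so it does not by itself give the SER threshold.

Equation (2) is the usual orthogonality principle. Treating a change in one sample's weight as a change in its response, as we do through the scalar $C$ below, is familiar from leave-one-out arguments in regression (Craven and Wahba, 1979).

### A.2 Guarantees for Biased Value Decomposition

The algorithm, the notion of an STN and the thresholds are due to Wan et al. (2022), whose proof is the only earlier one we know. The cancellation in (3) also appears in their Appendix D.2. With weights or replay, however, they expand the joint values of both $g$ and $v$ and eliminate the sums over the other utilities. We avoid this elimination and need no separate cases for actions that share coordinates. Step 3 below has no counterpart in their proof.

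Rashid et al. (2020) prove that suitable weights let a monotonic projection recover the optimal action. Tao et al. (2026) study stable points of value factorization and remark that GVR relies on approximations. Their guarantee concerns a different, multi-round method with an ideal monotonic mixer and centralized exploration. They also deduce termination from strict improvement, as Corollary 2 does.

## Appendix B. Proof of Theorem 1

Put $f=Q-b$, $D=G-b$ and $\rho=G-Q(g)$. If a superior action $v$ is retained, put

$$\Delta=\mathcal Q(v)-G,\qquad C=\eta(D+\Delta)+w\big(\mathcal Q(v)-Q(v)\big).$$

Otherwise omit the terms containing $C$. Since $y-b$ vanishes outside $\{g,v\}$, equation (2) becomes

$$\mathbb E[f\phi]=p\eta_2D\,\phi(g)+qC\,\phi(v)\qquad\text{for every additive }\phi. \tag{7}$$

**Step 1: testing on $\phi_{a,x}$.** By (3), (7) and $\mathbb E[\phi_{a,x}]=0$,

$$U^a(x)-U^a(g^a)=qC\,\phi_{a,x}(v)-\eta_2D\qquad(x\ne g^a). \tag{8}$$

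Here $q\,\phi_{a,x}(v)$ equals $1$ if $x=v^a$, and is at most $0$ otherwise.

In case (a), every difference in (8) equals $-\eta_2D$, so it suffices to show $D>0$. For the anchored target, $D=\alpha G$. For the self-referential target, (4) gives $Q(g)=b+\kappa D$ with $\kappa=np^{n-1}-(n-1)p^n$. This is the probability that at most one agent departs from $g$, so $0<\kappa\le1$. The equation $b=(1-\alpha)Q(g)$ then has the unique solution $D=\alpha G/(\kappa+\alpha(1-\kappa))>0$. This proves (a).

**Step 2: the threshold.** In cases (b) and (c) we have $D>0$. If $C>\eta_2D$, then (8) is positive for $x=v^a$ and negative for all other $x$. So $v$ is the unique maximizer, as required.

Suppose instead that $C\le\eta_2D$. By (8), switching an agent from $g^a$ to $v^a$ does not increase $Q$. Hence $Q(v)\le Q(g)$, and so

$$\eta_2D\ \ge\ C\ \ge\ \eta_1(D+\Delta)+w(\Delta+\rho).$$

Together with (6) and $\Delta>eG$, this gives

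$$(\eta_2-\eta_1)\,\alpha G\ <\ (w+\eta_1)\Delta\ \le\ (\eta_2-\eta_1)D-w\rho. \tag{9}$$

Under the assumption of Wan et al. we have $\rho=0$ and $D=\alpha G$, so (9) is a contradiction. **This completes the proof of their guarantee.**

Without that assumption, $D=\alpha G$ in case (b) and $D=\alpha G+(1-\alpha)\rho$ in case (c). Thus (9) reads, respectively,

$$w\rho<0\qquad\text{or}\qquad\big(w-(1-\alpha)(\eta_2-\eta_1)\big)\rho<0.$$

In both cases $\rho<0$, that is, $f(g)>D$. It remains to exclude this.

**Step 3: testing on $f$.** Choose an agent $a$ with $v^a\ne g^a$, and let $h$ be $g$ with that one agent switched to $v^a$. Then $\pi(g)=p\eta_2$ and $\pi(h)=q\eta_2$. By (8),

$$f(v)\le f(h)=f(g)-(\eta_2D-C).$$

Since $\eta_2\le1$, $\eta_2D-C\ge0$ and $f(g)>D$, we also have

$$\eta_2f(h)\ge\eta_2f(g)-(\eta_2D-C)>C.$$

The numbers $C$ and $f(v)$ are not both negative, because $f(v)<0$ implies $Q(v)<b<\mathcal Q(v)$ and hence $C>0$. So either $Cf(v)\le0$, or both numbers are positive and the two bounds above can be multiplied. In either case $Cf(v)\le\eta_2f(h)^2$.

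Taking $\phi=f$ in (7) and using $f(g)>D>0$ now gives

$$\mathbb E[f^2]=p\eta_2Df(g)+qCf(v)<\pi(g)f(g)^2+\pi(h)f(h)^2\le\mathbb E[f^2].$$

This contradiction proves (b) and (c). ∎

## Appendix C. Discussions

### C.1 The Condition $b<G$

For $m\ge3$, this condition is not needed to exclude non-optimal STNs in (c). An agent with $v^a\ne g^a$ has a third action $x$, for which (8) equals $-\eta_2D$. If $b\ge G$, this difference is nonnegative, so the node is not an STN.

### C.2 Recovering the Original Formulas

Suppose $v$ differs from $g$ in $d$ coordinates. Summing (8) gives $Q(v)-Q(g)=d(C-\eta_2D)$. Substituting the definition of $C$, we obtain

$$Q(v)-Q(g)=\frac{d}{1+dw}\Big[(w+\eta)\Delta+w\rho-(\eta_2-\eta)D\Big].$$

For $d=n$ we have $\eta=\eta_1$. The three choices of $w$ in Section 4.2 then give Eq. 8 of Wan et al. and the gap formulas of their Appendices F.1 and G. The values $d<n$ cover the overlapping cases of their Appendix D.4.
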